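# Wilkinson's Dissipation Law for Slowly Driven Real Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schrödinger equation whose Hamiltonian is a smooth stationary Gaussian process of $N\times N$ GOE matrices, traversed at speed $v$. For $N^{-5/2+\kappa}\le v\le N^{-3/2-\kappa}$ we prove that the occupation of the levels near a bulk energy, averaged over the disorder, converges as $N\to\infty$ to the symmetric exclusion process. The hopping rate is proportional to $v^{3/2}$, with the constant predicted by Wilkinson in 1988. The excitation energy of a Fermi sea, counted in level spacings, converges in distribution and is much larger than linear response predicts. We make no random phase hypothesis. The phases are shown to be randomized by avoided crossings that are too wide to cause transitions.

## I. Introduction

What happens to the particles of a disordered system when the disorder varies slowly in time? We first fix the ensemble and recall what is known about it. Let $\varphi(x)$ be the stationary centered Gaussian process of real symmetric $N\times N$ matrices with

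$$
\mathbb E\,\varphi_{ij}(x)\varphi_{kl}(0)=\frac1N(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,c(x).\tag{1.1}
$$

Here $c$ is a fixed real, smooth, positive definite function with $c(0)=1$ and $c''(0)=-1$. The choice $c=\cos$ gives the usual model $A\cos x+B\sin x$, with $A$ and $B$ independent GOE matrices. We consider

$$
i\,\partial_t\Psi=\varphi(vt)\Psi .\tag{1.2}
$$

Levels are labelled in increasing order. We write $U_{kj}(t)$ for the amplitude to go from level $j$ of $\varphi(0)$ to level $k$ of $\varphi(vt)$. Fix $|\mu|<2$, let $\rho=\sqrt{4-\mu^2}/2\pi$, and choose labels $m=m_N$ such that $m/N$ tends to the semicircle mass below $\mu$.

**(1.)** Brézin and Zee [BZ] introduced the hermitean version of (1.1), with arbitrary time dependence, and computed the smoothed correlations of its levels at two times. For these quantities the real symmetric case differs only by factors of 2.

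**(2.)** The Kubo formula predicts that under (1.2) the level label diffuses with constant

$$
R_K=\pi\rho^3N^2v^2 .\tag{1.3}
$$

**(3.)** Wilkinson [W] argued that for $v\ll N^{-3/2}$ transitions occur only at narrow avoided crossings. Treating these as independent and incoherent, he found for real symmetric matrices

$$
R=r\,\rho^2N^{5/4}v^{3/2},\qquad r=2^{-5/4}\pi\,\Gamma(3/4).\tag{1.4}
$$

For hermitean matrices the same argument returns (1.3), so here the symmetry class changes an exponent. Skvortsov [Sk] computed the first correction to (1.3) at high speed from a Keldysh sigma model. He left open the derivation of (1.4) from that model.

**(4.)** For many fermions, numerical and heuristic work [LGKZ, GKLZ] indicates that the statistics of the absorbed energy are those of a classical exclusion process on the levels.

**(5.)** Rigorous results cover the passage through a given avoided crossing [H, J] and the Poisson statistics of the smallest gaps of one GOE matrix [FTW]. They do not give the independence of successive crossings along a random path, or the absence of interference between them.

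We prove (3.) and (4.) in the following form. Fix $\kappa>0$ and assume

$$
N^{-5/2+\kappa}\le v\le N^{-3/2-\kappa}.\tag{1.5}
$$

The lower bound says that a level makes transitions before the matrix has changed appreciably. If $c$ has compact support, this bound may be replaced by any fixed negative power of $N$.

Fill a deterministic set $I_N$ of levels with free fermions at time $0$, and measure the set $I_N(t)$ of occupied levels at time $t$. Thus

$$
\mathbb P(I_N(t)=J)=\mathbb E\,|\det U_{J,I_N}(t)|^2 .
$$

Let $I(s)$ be the symmetric exclusion process on $\mathbb Z$ started from $I$, in which each pair of neighboring sites exchanges its contents at rate 1.

**Theorem.** *Under these assumptions, fix $s>0$, put $t=s/R$, and let $N\to\infty$.*

*(a) If $I_N-m$ converges site by site to $I$, then $I_N(t)-m$ converges in distribution to $I(s)$ on every finite set of sites. In particular, for each fixed $n$,*

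$$
\mathbb E\,|U_{m+n,m}(t)|^2\to\frac1{2\pi}\int_{-\pi}^{\pi}e^{in\theta-2s(1-\cos\theta)}\,d\theta .\tag{1.6}
$$

*(b) Let $I_N=\{1,\dots,m\}$ and $I=\{n\le0\}$. The whole set of particles and holes, $(I_N(t)\triangle I_N)-m$, converges in total variation to $I(s)\triangle I$. The excitation energy in level spacings,*

$$
\mathcal W=\sum_{k\in I_N(t)}k-\sum_{k\le m}k,
$$

*converges in distribution to a variable of mean $s$ and variance at most $s+2s^{3/2}$. Hence $\mathcal W/(Rt)\to1$ in probability when first $N\to\infty$ and then $s\to\infty$.*

It follows that $\liminf\mathbb E\mathcal W\ge s$, whereas $R_Kt\to0$. Linear response therefore fails throughout (1.5). We do not prove the matching upper bound on the mean $\mathbb E\mathcal W$, and we do not treat the crossover $v\sim N^{-3/2}$.

The proof rests on one operation: a single avoided crossing can be opened or closed by a perturbation of rank two, which hardly moves the distant crossings. Section II describes the narrow crossings, and Section III proves a law of large numbers for wider ones. In Section IV the rank two perturbation converts this into a Poisson law for the narrow crossings. In Section V it shows that their phases are independent and uniform. Section VI assembles the dynamics. Three static lemmas are proved in the Appendix.

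## II. Encounters Between Levels

### Units and conventions

Put

$$
\ell=\rho\sqrt N,\qquad H(X)=N\rho\,\varphi(X/\ell),\qquad X=\ell vt,\qquad \delta^2=\rho^2N^{3/2}v .
$$

The mean spacing near level $m$ now tends to 1, and (1.2) becomes

$$
i\delta^2\Psi'=H(X)\Psi,\qquad 0\le X\le T=S/\delta,\qquad S=s/r .\tag{2.1}
$$

Let $W$ denote a matrix with density proportional to $e^{-\operatorname{tr}W^2/4}$. At each time, $V=H'$ has the law of $W$ and is independent of $H$. With $z=(X-X_0)/\ell$, Gaussian regression gives

$$
H(X)=c(z)H(X_0)-\ell c'(z)V(X_0)+\text{remainder},\tag{2.2}
$$

where the remainder is independent of $(H(X_0),V(X_0))$.

Call two times *linked* if $|z|\le z_0$. If $c$ has compact support, $[-z_0,z_0]$ is chosen to contain it, so unlinked times are independent. Otherwise $z_0$ is a small constant, and by (1.5) all the times we use are linked. For linked times, conditionally on $H(X_0)$,

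$$
H(X)\overset{d}{=}c(z)H(X_0)+\sigma W,\qquad \sigma\asymp|X-X_0| .\tag{2.3}
$$

Let $\lambda_j,\psi_j$ be the eigenvalues and real unit eigenvectors of $H$. Degenerate matrices have codimension two, so the path almost surely avoids them, and we take $\psi_j$ smooth in $X$. The *bond* $k$ is the pair of levels $k,k+1$, and its gap is $g_k=\lambda_{k+1}-\lambda_k$. Fix an integer $M$. The *window* consists of the bonds with $|k-m|\le M$. A label is *central* if it is within $M+3$ of $m$.

We use the scales

$$
\delta\ \ll\ \epsilon=\delta^{2/3}\ \ll\ b=\delta^{1/3}\ \ll\ d=\delta^{3/10}\ \ll\ 1\ \ll\ L=\delta^{-3/8}\ \ll\ T .
$$

The notations $A\prec B$ and $A=O_\prec(B)$ mean $|A|\le N^{C\xi}B$ for an absolute constant $C$. We fix $\xi>0$ so small that $N^{C\xi}\delta^{1/1000}\to0$ for every $C$ that occurs. An event is *overwhelmingly likely* if its complement has probability smaller than every power of $N$.

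A traceless symmetric operator on a plane will be regarded as a vector in $\mathbb R^2$, whose length is the difference of its eigenvalues. For the bond $k$, let $\mathbf h$ and $\mathbf a$ be the traceless parts of $H$ and $V$ compressed to the span of $\psi_k,\psi_{k+1}$. Then $|\mathbf h|=g_k$, and $H^\circ=H-\mathbf h$ has the double eigenvalue $\bar\lambda=(\lambda_k+\lambda_{k+1})/2$. In the eigenbasis, $\mathbf a$ has components

$$
a_1=V_{k+1,k+1}-V_{kk}=g_k',\qquad a_2=2V_{k,k+1}.
$$

Given $H$, these are independent centered Gaussians of variance 4. We write $a=|\mathbf a|$ and denote its law by $\mathsf n$.

### Static estimates

We use three published facts about the eigenvalues $x_j$ of the GOE matrix $\varphi(0)$.

* **(F1)** [EYY] With overwhelming probability, $|x_j-\bar x_j|\le N^{-2/3+\xi}\min(j,N+1-j)^{-1/3}$ for all $j$, where $\bar x_j$ are the semicircle quantiles.
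* **(F2)** [EY, M] The rescaled gap at any given bulk label converges in law to the Gaudin distribution. Its density is continuous and is asymptotic to $\pi^2g/6$ as $g\to0$.
* **(F3)** [B, Section 3] Start two stationary Dyson Brownian motions from independent GOE spectra and drive them by the same noise. At a time $t'\in[N^{-1+\xi},1/2]$, corresponding bulk gaps differ by at most $N^\xi/(N^2t')$ with overwhelming probability.

The two spectra in (2.3) are related, up to a sign, by Dyson Brownian motion over the time $t'=-2\log|c(z)|$. Apply (F3), using only the last half unit of time if $t'>1/2$. We obtain:

> **(D)** If $|X-X'|\ge L$, the central gaps at $X'$ are, with overwhelming probability, within $O_\prec(L^{-2})$ of those of a GOE spectrum independent of the spectrum at $X$.

**Lemma 1.** *Let $k$ be central.*

*(i) The density of $g_k$ is $g\,q_N(g)$, where $q_N$ is decreasing and $q_N(g)\to\pi^2/6$ whenever $N\to\infty$ and $g\to0$. The conditional laws of $H^\circ$ given $g_k=g$, for $0\le g\le\epsilon$, are within $o(1)$ of each other in total variation. Given $H^\circ$ and $g_k$, the direction of $\mathbf h$ is uniform.*

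*(ii) The joint density of $g_k,g_{k+1}$ is at most $Cg_kg_{k+1}(g_k+g_{k+1})$.*

*(iii) For the matrix $H_0+\sigma W$, with any deterministic symmetric $H_0$,*

$$
\mathbb P(g_k\le\eta\mid H^\circ)\le C\eta^2\Big(\sigma^{-2}+\sum_{j\ne k,k+1}(\lambda_j-\bar\lambda)^{-2}\Big).
$$

Put $E=N\rho\,\bar x_m$ and $D=(1+(H-E)^2)^{-1/4}$. We measure a perturbation $Z$ of $H$ by the norm $\|Z\|_*=\|DZD\|$.

**Lemma 2.** *With overwhelming probability the following hold for all times in $[-1,T+1]$:*

* **(R1)** $1+|j-m|\prec1+|\lambda_j-E|\prec1+|j-m|$ *for all $j$;*
* **(R2)** $\|V\|_*+\|H''\|\prec1$;
* **(R3)** $\|D(X')\psi_k(X)\|\prec(1+|X-X'|)^{-1}$ *for central $k$ and linked $X,X'$.*

*With probability tending to one we also have, for all these times,*

* **(R4)** $\lambda_{k+2}-\lambda_k\ge d$ *for central $k$.*

A path satisfying (R1)–(R4) is called *regular*. A bond $l$ is *isolated* at a given time if (R1) holds there and both $\lambda_{l+2}-\lambda_l$ and $\lambda_{l+1}-\lambda_{l-1}$ are at least $d/2$. The sum in Lemma 1(iii) is then $O_\prec(d^{-2})$. By (2.3),

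$$
\mathbb P\big(g_l(X')\le\eta,\ l\text{ isolated at }X'\,\big|\,H(X)\big)\prec\eta^2\big(|X-X'|^{-2}+d^{-2}\big).\tag{2.4}
$$

**Lemma 3.** *Let the matrix $H$ satisfy (R1).*

*(i) If $\|Z\|_*\le1$, the central eigenvalues of $H+Z$ and $H$ differ by $O_\prec(\|Z\|_*)$.*

*(ii) Suppose that one central level, or two at distance at most $\gamma$, are separated from the other levels by $\gamma\le1$. For $\|Z\|_*\le N^{-C\xi}\gamma$, the corresponding spectral subspace of $H+Z$ has an orthonormal basis $e(Z)$ depending analytically on $Z$. For $1\le n\le3$, the $n$-th derivatives of $D^{-1}e(Z)$, taken with respect to $\|\cdot\|_*$, are $O_\prec(\gamma^{-n})$. Those of the matrix of $H+Z$ in this basis are $O_\prec(\gamma^{1-n})$. The first derivative of this matrix at $Z=0$ is the compression of $Z$.*

Suppose that (R1), (R2) and (R4) hold and that $g_k(X_0)\le\epsilon$. In the basis of Lemma 3(ii) we have $|\mathbf h''|\prec1/d$ for $|X-X_0|\le b$. Hence

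$$
\mathbf h(X)=\mathbf h(X_0)+(X-X_0)\,\mathbf a(X_0)+O_\prec\big((X-X_0)^2/d\big).\tag{2.5}
$$

If $1\prec a(X_0)$, then $g_k^2=|\mathbf h|^2$ is strictly convex on this interval, because $|\mathbf h||\mathbf h''|\prec b/d$.

### Encounters

Fix a large number $K$. An *encounter* of a bond $k$ of the window is a component of the set $\{X:g_k(X)<K\delta\}$. Its left endpoint $X_0$ is its *entry*. Its *mark* is

$$
(k,\ \tau=\delta X_0,\ a,\ y=K|a_2|/a),
$$

evaluated at the entry. In the linear approximation (2.5), the minimal gap is $y\delta$.

Choose $X_0$ uniformly in $[0,T]$. Let $\mathbb P^\eta$ be the joint law of $X_0$ and the path conditioned on $g_k(X_0)=\eta$. Let $\mathbb P^{\le}$ be the same law conditioned instead on $g_k(X_0)\le\epsilon$. The area formula gives Rice's identity

$$
\mathbb E\sum_{\text{entries }X_0\text{ of }k}F(X_0,H)=SKq_N(K\delta)\,\mathbb E^{K\delta}\big[(a_1)_-F\big]\tag{2.6}
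$$

for almost every $K$. Exits satisfy the same identity with $(a_1)_+$. For almost every $K$ there are also almost surely no tangencies. We always take $K$ outside the exceptional null sets of all $N$.

In polar coordinates for $\mathbf a$, (2.6) shows that the mean measure of the marks on each bond is $1+o(1)$ times

$$
\nu_K=\frac\pi6\,a\;d\tau\,\mathsf n(da)\,dy,\qquad 0<\tau<S,\quad 0<y<K .\tag{2.7}
$$

Consequently the following has probability tending to one:

> **(G)** The path is regular. There are at most $N^\xi$ encounters, none within distance 1 of $0$ or $T$, and $N^{-\xi}\le|a_1|,|a_2|\le N^\xi$ at each entry.

## III. A Law of Large Numbers

Let $p=\mathbb P(g_k\le\epsilon)\sim\pi^2\epsilon^2/12$. For a bounded, uniformly continuous $\phi\ge0$, define

$$
Y_k(\phi)=\frac\delta p\int_0^T\phi(\delta X,a(X))\,\mathbf 1(g_k(X)\le\epsilon)\,dX .
$$

**Lemma 4.** *$Y_k(\phi)\to\iint\phi\;d\tau\,\mathsf n(da)$ in $L^1$.*

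*Proof.* The right side is the mean of $Y_k(\phi)$. By Lemma 1(ii), requiring in addition that the bond be isolated changes $Y_k(\phi)$ by $o(1)$ in $L^1$. It suffices to bound the second moment of this truncated variable by $(\mathbb EY_k(\phi))^2+o(1)$.

By (2.4), pairs of times with $|X-X'|\le L$ contribute

$$
O_\prec\Big(\frac{\delta}{\epsilon^2}\int_0^L\min\{1,\epsilon^2(x^{-2}+d^{-2})\}\,dx\Big)=O_\prec\Big(\frac\delta\epsilon+\frac{\delta L}{d^2}\Big)=o(1).
$$

For the other pairs we drop the truncation. Write $\chi,\chi'$ for the two indicators and $\phi,\phi'$ for the two values of the test function. Since $L^{-2}=\delta^{3/4}\ll\epsilon$, (D) and Lemma 1(i) give

$$
\mathbb E\chi\chi'=(1+o(1))p^2 .\tag{3.1}
$$

Pairs with $L\le|X-X'|\le\delta^{-0.9}$ therefore contribute $O(\delta^{0.1})$.

Now let $|X-X'|\ge\delta^{-0.9}$. Replace $\mathbf a(X)$ by an independent copy, keeping all the other data in (2.2) fixed. This gives a path $\hat H$ with the same law, independent of the original $a(X)$. By (R3),

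$$
\|\hat H(X')-H(X')\|_*+\|\hat V(X')-V(X')\|_*\prec|X-X'|^{-1}\le\delta^{0.9}.
$$

By Lemma 3, $\hat\chi'\hat\phi'-\chi'\phi'=o(1)\chi'$ except in two cases:

* $|g_k(X')-\epsilon|\prec\delta^{0.9}$;
* $g_k(X')\le2\epsilon$ and a neighboring gap is less than $d$.

By (D) and Lemma 1, these occur together with $\chi=1$ with probability $o(p^2)$. Hence

$$
\mathbb E[\chi\phi\,\chi'\phi']=\mathbb E[\chi\phi\,\hat\chi'\hat\phi']+o(p^2)=\mathbb E\phi\cdot\mathbb E[\chi\chi'\phi']+o(p^2).
$$

Exchange the roles of the two times to extract $\mathbb E\phi'$, and use (3.1). ∎

Taking $\phi=1$ shows that the law of the path under $\mathbb P^{\le}$ is within $o(1)$ of its original law in total variation. In particular, (G) has $\mathbb P^\le$-probability tending to one.

## IV. Opening One Crossing

Fix a bond $k$ of the window and a time $X_0$ with $g_k(X_0)\le\epsilon$. The *fibre* of the path $H$ is the family

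$$
\tilde H(X)=H(X)+c\Big(\frac{X-X_0}{\ell}\Big)\big(\tilde{\mathbf h}-\mathbf h(X_0)\big),\qquad|\tilde{\mathbf h}|\le\epsilon .\tag{4.1}
$$

Here $\tilde{\mathbf h}$ is a traceless symmetric operator on the plane of the bond at $X_0$. The paths of a fibre share $H^\circ(X_0)$, $V(X_0)$ and the remainder in (2.2).

By Lemma 1(i), the following statements hold up to $o(1)$ in total variation. The fibre has the same law under $\mathbb P^\le$ and $\mathbb P^{K\delta}$. Given the fibre, $\mathbf h(X_0)$ is uniform on the disc of radius $\epsilon$ in the first case, and on the circle of radius $K\delta$ in the second.

Call a fibre regular if it contains a regular path. Since $\epsilon\ll d$, all its paths then satisfy (R1), (R2) and (R4), with constants changed by bounded factors. Their norms $\|\cdot\|_*$ are comparable, by operator monotonicity of the square root. By (R3), any two of them satisfy

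$$
\|\tilde H-H\|_*+\|\tilde V-V\|_*\prec|\tilde{\mathbf h}-\mathbf h(X_0)|\,\omega(X),\qquad\omega(X)=(1+|X-X_0|)^{-2}.\tag{4.2}
$$

We first show that a narrow crossing has no other narrow crossing near it. Put $\gamma(X)=\min\{1,\ g_l(X):|l-m|\le M+1\}$.

**Lemma 5.** *Under both $\mathbb P^\le$ and $\mathbb P^{K\delta}$, with probability tending to one, the fibre is regular, $N^{-\xi}\le a(X_0)\le N^\xi$, and for $X\in[0,T]$*

$$
g_l(X)\ge\tfrac12\delta^{0.32}\quad\text{if } |X-X_0|\le b,\ \ l\ne k,\ \ |l-m|\le M+1,\tag{4.3}
$$

$$
\gamma(X)\ge\delta^{0.99}\quad\text{if } b\le|X-X_0|\le2L,\tag{4.4}
$$

$$
\gamma(X)\ge\delta^{0.63}\omega(X)\quad\text{if }|X-X_0|\ge b,\qquad\int_{|X-X_0|\ge b}\frac{\omega\,dX}{\gamma^2}\le\delta^{-0.63}.\tag{4.5}
$$

*Proof.* Regularity follows from the last remark of Section III, and $a(X_0)$ has law $\mathsf n$.

If $|l-k|\ge2$, Lemma 1(iii) for the bond $l$ holds conditionally on $g_k$. So the $\mathbb P^\le$-probability that $l$ is isolated and $g_l(X_0)\le\delta^{0.32}$ is $O_\prec(\delta^{0.64}d^{-2})=o(1)$. The value of $g_l(X_0)$ depends only on the fibre, so the conclusion transfers to $\mathbb P^{K\delta}$. For $l=k\pm1$ we use (R4). Central gaps have Lipschitz constant $O_\prec(1)$ by (R2), and (4.3) follows.

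Both conditionings involve only $H(X_0)$. Thus (2.4) gives, under either law,

$$
\mathbb E\big[(\gamma(X)+\delta^{10})^{-2};\ \text{regular fibre}\ \big|\ X_0\big]\prec|X-X_0|^{-2}+d^{-2}.
$$

Since $Ld^{-2}=\delta^{-0.975}$, Markov's inequality shows that with probability tending to one

$$
\int_{b\le|X-X_0|\le3L}\frac{dX}{(\gamma+\delta^{10})^2}\le\delta^{-0.98},\qquad\int_{|X-X_0|\ge b}\frac{\omega\,dX}{(\gamma+\delta^{10})^2}\le\delta^{-0.62},
$$

the integrals being taken within $[-1,T+1]$. If $\gamma+\delta^{10}=\eta$ at some time, then it is at most $2\eta$ on an interval of length $N^{-C\xi}\eta$ on either side. This gives (4.4) and (4.5). ∎

Next, opening a crossing does not disturb the distant encounters.

**Lemma 6.** *Let $H$ and $\tilde H$ lie in the same regular fibre. Let $X_1$ be an entry of $H$ with $|X_1-X_0|\ge L$ and $|a_1|\ge N^{-\xi}$. Then $\tilde H$ has an entry of the same bond within $O_\prec(\delta^{17/12})$ of $X_1$, and no other within $b/2$. The two marks differ by $O_\prec(\delta^{5/12})$.*

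*Proof.* We have $\epsilon L^{-2}=\delta^{17/12}$. For $|X-X_1|\prec\delta^{17/12}$, (4.2) and (R2) show that $\tilde H(X)-H(X_1)$ and $\tilde V(X)-V(X_1)$ have $*$-norm $O_\prec(\delta^{17/12})$. Apply Lemma 3(ii) to each of the two levels, with separation $K\delta$. The numbers $a_1$ and $|a_2|$ change by $O_\prec(\delta^{5/12})$.

The gap of $\tilde H$ is therefore within $O_\prec(\delta^{17/12})$ of $K\delta$ at $X_1$, and it decreases nearby at speed at least $N^{-\xi}/2$. It must cross $K\delta$. Uniqueness follows from the convexity noted after (2.5). ∎

**Proposition 7.** *The marks of the encounters converge in distribution to independent Poisson processes, one for each bond of the window, with intensity $\nu_K$.*

*Proof.* We verify the Laplace transform version of Mecke's characterization [Me]. Let $f\ge0$ be a smooth function of the mark, compactly supported in $\{0<\tau<S,\ a>0,\ 0<y<K\}$. Let $\Sigma(H)$ be the sum of $f$ over the encounters, and put $\mathcal L(\beta)=\mathbb Ee^{-\beta\Sigma}$. By (2.6),

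$$
-\mathcal L'(\beta)=\sum_kSKq_N(K\delta)\,\mathbb E^{K\delta}\Big[(a_1)_-\,fe^{-\beta f}\,e^{-\beta(\Sigma-f)}\Big],\tag{4.6}
$$

where $f$ is evaluated at the encounter entering at $X_0$.

Couple $\tilde H\sim\mathbb P^{K\delta}$ and $H\sim\mathbb P^\le$ so that, with probability $1-o(1)$, they lie in the same fibre and are conditionally independent given it. By Lemma 5 and convexity, $\tilde H$ has no entry within $2L$ of $X_0$ other than $X_0$ itself.

The path $H$ has no entry there at all. Indeed, with probability $1-o(1)$ the component of $\mathbf h(X_0)$ perpendicular to $\mathbf a(X_0)$ has size at least $N^{-\xi}\epsilon$. By (2.5), $g_k$ then stays far above $K\delta$ for $|X-X_0|\le b$, and Lemma 5 covers the other bonds and times.

Since $H$ satisfies (G), Lemma 6, applied in both directions, gives $\Sigma(\tilde H)-f=\Sigma(H)+o(1)$. Insert this in (4.6) and average over the direction of $\tilde{\mathbf h}$. We get

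$$
-\mathcal L'(\beta)=\sum_k\mathbb E\big[Y_k(\phi_k)e^{-\beta\Sigma}\big]+o(1),\qquad\phi_k(\tau,a)=\frac\pi6\,a\int_0^Kfe^{-\beta f}\,dy .
$$

By Lemma 4 the right side is $\mathcal L(\beta)\sum_k\int fe^{-\beta f}d\nu_K+o(1)$. The errors are bounded, so integration over $\beta\in[0,1]$ gives

$$
\mathcal L(1)\to\exp\Big(-\sum_k\int(1-e^{-f})\,d\nu_K\Big).
$$

By (2.7), no marks escape to the boundary of the space of marks. ∎

## V. Random Phases

Number the encounters of the window in time order, with entries $X_1<X_2<\cdots$ and bonds $k_1,k_2,\dots$. Give the vectors $\psi_j(0)$ independent random signs, which affects no transition probability. Interference between encounters is governed by the phases

$$
\theta_i=\frac1{\delta^2}\int_0^{X_i}g_{k_i}(X)\,dX+\pi\,\mathbf 1\big(a_2(X_i)<0\big)\pmod{2\pi}.\tag{5.1}
$$

An avoided crossing with minimal gap $|u|$ contributes the nonanalytic term $-a^{-1}u^2\log|u|$ to the integral of its gap. If $|u|\sim\epsilon\gg\delta$, the crossing causes no transition, but this term makes the phase oscillate rapidly in $u$. Its third derivative is too large to be cancelled by the rest of the path.

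**Proposition 8.** *Jointly with the convergence in Proposition 7, the phases $\theta_i$ become independent, uniform, and independent of the marks.*

*Proof.* Fix a number $n$ of encounters, their bonds $k_1,\dots,k_n$, and integers $\nu_1,\dots,\nu_n$, not all zero. Let $F$ be a continuous function of their marks, compactly supported in $\{0<\tau_1<\dots<\tau_n<S\}$. Set $F=0$ if the number or the bonds of the encounters are different. It suffices to prove

$$
\mathbb E\big[F\,e^{i\sum\nu_i\theta_i}\big]\to0 .\tag{5.2}
$$

Let $j$ be the last index with $\nu_j\neq0$, and put $k=k_j$. By a partition of unity we may assume that a fixed closed interval lies inside $(\tau_{j-1},\tau_j)$ on the support of $F$, where $\tau_0=0$. Take $\phi(\tau)\ge0$ supported in this interval with integral 1. By Lemma 4 we may multiply the integrand in (5.2) by $Y_k(\phi)$. This turns the expectation into

$$
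S\,\mathbb E^\le\big[\phi(\delta X_0)\,F\,e^{i\sum\nu_i\theta_i}\big].\tag{5.3}
$$

*Reduction to one fibre.* Call a path *good* if it satisfies (G) and the conclusions of Lemma 5, and has no entry within $2L$ of $X_0$. We saw above that good paths have $\mathbb P^\le$-probability $1-o(1)$. Condition on a fibre containing a good path $H$, with entries $X_i$, and define

$$
\Phi(\tilde{\mathbf h})=\sum_i\nu_i\int_0^{X_i}\tilde g_{k_i}(X)\,dX .
$$

By Lemma 6, every other good path in the fibre has the same value of $F$ up to $o(1)$. Its entries are displaced by $O_\prec(\delta^{17/12})$, at times where the gap is $O(\delta)$. This changes (5.1) by $o(1)$. On good paths of the fibre we therefore have

$$
F\,e^{i\sum\nu_i\theta_i}=\pm F(H)\,e^{i\Phi(\tilde{\mathbf h})/\delta^2}+o(1).\tag{5.4}
$$

Let $u$ be the component of $\tilde{\mathbf h}$ perpendicular to $\mathbf a(X_0)$. Discard the strip $|u|<N^{-\xi}\epsilon$, which is a vanishing fraction of the disc. Two convex pieces remain. We estimate $\partial_u^3\Phi$ on them.

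*Times with $|X-X_0|\ge b$.* By (4.2) and (4.5), the perturbation is $O_\prec(\epsilon\omega)$, which is smaller than $\gamma$ by a power of $\delta$. Lemma 3(ii) thus applies to each level of the window throughout the fibre. It gives $|\partial_u^3\tilde g_l|\prec\omega^3/\gamma^2$. By (4.5), these times contribute $O_\prec(\delta^{-0.63})$.

*Times with $|X-X_0|\le b$.* By the choice of $j$, only the term $\nu_j\tilde g_k$ is present. Put

$$
\mathbf h_1=\tilde{\mathbf h}+(X-X_0)\mathbf a(X_0),\qquad\varrho=|X-X_0|+\epsilon .
$$

Then $\varrho\prec|\mathbf h_1|\prec\varrho$. By Lemma 3(ii), $\tilde g_k=|\mathbf h_1+\mathbf e|$ with

$$
|\mathbf e|\prec\varrho^2/d,\qquad|\partial_u\mathbf e|\prec\varrho/d,\qquad|\partial_u^2\mathbf e|\prec1/d,\qquad|\partial_u^3\mathbf e|\prec1/d^2 .
$$

The chain rule gives $\partial_u^3\tilde g_k=\partial_u^3|\mathbf h_1|+O_\prec(1/(\varrho d))$. The error integrates to $O_\prec(1/d)$. For the main term,

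$$
\int_{-\infty}^{\infty}\partial_u^3\sqrt{u^2+a^2x^2}\;dx=-\int_{-\infty}^{\infty}\frac{3ua^2x^2\,dx}{(u^2+a^2x^2)^{5/2}}=-\frac2{au},
$$

and the tails beyond $b$ are $O_\prec(\epsilon/b^2)=O_\prec(1)$.

Altogether,

$$
\partial_u^3\Phi=-\frac{2\nu_j}{au}+O_\prec(\delta^{-0.63}),\qquad\text{so}\qquad\epsilon^{-1}\prec|\partial_u^3\Phi| .\tag{5.5}
$$

These estimates and (4.3) also show that, on either piece of the disc, no gap adjacent to a level of the window closes at any time. The eigenvectors can therefore be chosen continuously in $(X,\tilde{\mathbf h})$, for each choice of the initial signs. The numbers $a_2(X_i)$ stay away from zero, so the sign in (5.4) is constant on each piece.

Van der Corput's lemma [St] states that $|\int_Je^{ih}|\le C\Lambda^{-1/3}$ if $h$ is real and $|h'''|\ge\Lambda$ on the interval $J$. On every segment of either piece parallel to the $u$ axis, it gives

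$$
\Big|\int e^{i\Phi/\delta^2}du\Big|\prec(\delta^2\epsilon)^{1/3}=\epsilon\,\delta^{2/9}.
$$

The average of the integrand of (5.3) over the fibre is thus at most $o(1)$ plus a constant times the fraction of its paths that are not good. This proves (5.2). ∎

## VI. The Exclusion Process

Write the propagator of (2.1) in the moving basis $\psi_j(X)\exp(-i\delta^{-2}\int_0^X\lambda_j)$ and call it $\mathcal U$. It differs from $U$ only by a phase for each level. Let $e_j$ be the coordinate vectors, $\Pi_A$ the coordinate projection on a set $A$ of labels, and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

### Between encounters

We use the standard first order adiabatic expansion [Ka]. Let $Q$ be the spectral projection of $H$ on the levels in $A$. Define $\mathcal SZ$ to have entries $Z_{kj}/(\lambda_k-\lambda_j)$ in the eigenbasis for $j\in A$, $k\notin A$, and zero otherwise. Then $Q'=-\mathcal SV-(\mathcal SV)^T$. Put

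$$
\Theta=\mathcal S^2V,\qquad\Gamma_A=\sum_{j\in A,\,k\notin A}(\lambda_k-\lambda_j)^{-2}.
$$

For an interval $J=[X,X']$, put

$$
\mathcal E_A(J)=\delta^2\Big(\|\Theta(X)\|_2+\|\Theta(X')\|_2+\int_J\|\Theta'\|_2\Big).
$$

The Heisenberg derivative of $Q-i\delta^2(\Theta-\Theta^T)$ is $-i\delta^2(\Theta-\Theta^T)'$. For $A=\{j\}$, the vector $\psi_j-i\delta^2\Theta\psi_j$, multiplied by its dynamical phase, solves (2.1) up to an error of norm $\delta^4\|\Theta'\psi_j\|$. Integration gives, for the propagator $\mathcal U_J$ over $J$,

$$
\|[\Pi_A,\mathcal U_J]\|_2\le2\mathcal E_A(J),\qquad\|\mathcal U_Je_j-e_j\|\le\mathcal E_{\{j\}}(J).\tag{6.1}
$$

We claim that

$$
\mathbb E\big[\|\Theta\|_2^2\mid H(X)\big]\le C\Gamma_A^2,\qquad\mathbb E\big[\|\Theta'\|_2^2\mid H(X)\big]\le C(1+\Gamma_A)^3 .\tag{6.2}
$$

The first bound is immediate. For the second, differentiate $[H,\mathcal SZ]=(1-Q)ZQ$ to get

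$$
(\mathcal SZ)'=[\mathcal SZ,Q']+\mathcal S\big(Z'+[Z,Q']-[V,\mathcal SZ]\big),
$$

and apply this twice. There are three kinds of terms.

* The term $[\Theta,Q']$ has norm at most $2\|\Theta\|_2\|Q'\|_2$, and the second moment of this product is at most $C\Gamma_A^3$.
* In $\mathcal S^2H''$, the matrix $H''$ is a multiple of $H$, which $\mathcal S$ annihilates, plus $O(1/\ell)$ times an independent copy of $W$.
* Every other term has entries $\sum_p\alpha_{kpj}V_{kp}V_{pj}$ with $k\ne j$. Here $\alpha_{kpj}$ is a product of three energy denominators between $A$ and its complement, in which all three indices appear. Its second moment is at most $C\sum\alpha_{kpj}^2\le C\Gamma_A^3$.

This proves (6.2).

### During an encounter

Let $G_K(a,y)$ be the propagator of

$$
i\,\partial_x\zeta=\tfrac12(ax\,\sigma_z+y\,\sigma_x)\zeta\tag{6.3}
$$

across the interval $a^2x^2+y^2\le K^2$. We write it in the moving eigenbasis, with the dynamical phases removed and with initial signs chosen so that $a_2>0$.

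On (G) an encounter has length $O_\prec(\delta)$. The basis of Lemma 3(ii) has derivative $O_\prec(1/d)$, so restricting (2.1) to the two levels costs $O_\prec(\delta/d)$. Dropping the error in (2.5) costs $O_\prec(\delta^{-2}\delta^3/d)$, which is the same amount. Up to $O_\prec(\delta/d)$, the $i$-th encounter therefore acts on its two levels by the gate

$$
G_i=\begin{pmatrix}1&0\\0&e^{i\theta_i}\end{pmatrix}G_K(a,y)\begin{pmatrix}1&0\\0&e^{-i\theta_i}\end{pmatrix},\tag{6.4}
$$

where $a,y$ are taken from its mark.

For (6.3) one has $\|\Theta\|_2=\frac12ay(a^2x^2+y^2)^{-3/2}$, and the eigenvectors turn through a total angle at most $\pi/2$. Thus (6.1) and the Landau–Zener formula [Z] give

$$
\|G_K-1\|\le\min(2,Ca/y^2),\qquad|(G_K)_{12}|^2\xrightarrow[K\to\infty]{}e^{-\pi y^2/2a}.\tag{6.5}
$$

Since $a^2/8$ is a standard exponential variable, dominated convergence yields

$$
r_K:=\frac\pi6\int\mathsf n(da)\,a\int_0^K|(G_K)_{12}|^2dy\ \longrightarrow\ \frac{\pi}{6\sqrt2}\,8^{3/4}\,\Gamma(7/4)=r .\tag{6.6}
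$$

This is Wilkinson's constant.

### The total error

By Proposition 7, with probability tending to one, (G) holds and the encounters are disjoint. We work on this event and cut $[0,T]$ at the endpoints of the encounters.

Consider the sets $A=\{j\}$ and $A=\{1,\dots,l\}$ whose boundary bonds lie in the window. Sum $\mathcal E_A(J)$ over these sets and over the resulting intervals $J$, omitting the pairs in which $J$ is an encounter of a boundary bond of $A$. Add the errors in (6.4), and call the total $\mathcal E$.

By (R1) and (R4), $\Gamma_A$ is at most the sum of $g_l^{-2}$ over the boundary bonds plus $O_\prec(d^{-2})$. By (6.2) and Lemma 1(i), the integrals in $\mathcal E$ have mean at most

$$
C_M\,\delta^2T\Big(\int_{K\delta}^\infty g^{-3}\,g\,dg+O_\prec(d^{-3})\Big)\le\frac{C_{M,S}}K+o(1).
$$

At an endpoint, every gap of the window is at least $K\delta$, so $\delta^2\Gamma_A\le2K^{-2}+o(1)$. By (2.6), (6.2) and the Cauchy–Schwarz inequality, the endpoint terms have mean at most $C_{M,S}K\cdot K^{-2}+o(1)$. Hence

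$$
\limsup_{N\to\infty}\mathbb E\min(1,\mathcal E)\le C_{M,S}/K .\tag{6.7}
$$

### Proof of the theorem

Let $\mathcal V$ be the time-ordered product of the gates (6.4) of the window. By Propositions 7 and 8, it converges in law to a product of gates with Poisson marks and independent uniform phases.

Consider one such gate acting on a configuration of fermions. If its two levels are both full or both empty, the configuration is unchanged. Otherwise the particle changes level with probability $|(G_K)_{12}|^2$, and the off-diagonal terms of the density matrix vanish on averaging over the phase. By induction the averaged density matrix stays diagonal. The limiting product of gates therefore generates exactly the exclusion process on the levels of the window, with rate $r_K$, run for time $S$.

It remains to compare $\mathcal U$ with $\mathcal V$. Fix $\eta>0$. Call a bond *quiet* if the sum of $\min(2,Ca/y^2)$ over its encounters is less than $\eta$. This function is integrable against (2.7) over all $y>0$. So in the Poisson limit the bonds are quiet independently, with a probability bounded below uniformly in $K$.

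Let $A_0$ be a fixed finite set of labels around $m$, containing $m$. With limiting probability $1-o_M(1)$, uniformly in $K$, there are quiet bonds $k_-<\min A_0$ and $k_+>\max A_0$ strictly inside the window.

Delete the gates of these two bonds from $\mathcal V$ to obtain $\hat{\mathcal V}$. Then $\|\hat{\mathcal V}-\mathcal V\|\le2\eta$, and every factor of $\hat{\mathcal V}$ preserves the block $B=\{k_-+1,\dots,k_+\}$. Telescoping over the intervals, with (6.1) and (6.4), gives

$$
\|\Pi_B(\mathcal U-\hat{\mathcal V})\|=\|(\mathcal U-\hat{\mathcal V})\Pi_B\|\le C(\mathcal E+\eta).\tag{6.8}
$$

The equality holds because both operators are unitary and $\hat{\mathcal V}$ commutes with $\Pi_B$.

For $A\subset A_0$,

$$
\mathbb P(A\subset I_N(t))=\mathbb E\det\big(\mathcal U\,\Pi_{I_N}\mathcal U^*\big)_{A\times A}.
$$

By (6.8), replacing $\mathcal U$ by $\mathcal V$ changes the determinant by at most $C_A(\mathcal E+\eta)$. Let $N\to\infty$, then $K\to\infty$, then $M\to\infty$, and finally $\eta\to0$. By (6.6), (6.7) and $rS=s$, the probability converges to that of the exclusion process on $\mathbb Z$ at time $s$. This proves (a). Formula (1.6) is the case of one particle.

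For (b) we must exclude excitations far from $m$. Let $l=k_\pm$, and write $\Pi_l$ for the projection on $\{1,\dots,l\}$. Outside the encounters of $l$, (6.1) bounds $[\Pi_l,\mathcal U_J]$. During such an encounter, write $\Pi_l=\Pi_{l-1}+\Pi_{\{l\}}$, and use (6.1) for the first term and (6.4) for the second. Summing gives

$$
\|[\Pi_{k_\pm},\mathcal U]\|_2\le C(\mathcal E+\eta).
$$

For the Fermi sea, given the path, the expected number of particles above $k_+$ plus holes at or below $k_-$ is therefore at most $C(\mathcal E+\eta)^2$. Taking the same limits shows that the set of particles and holes is tight. Together with (a), this gives convergence in total variation.

Finally, suppose the limiting process is in a state with $n$ particles that can move down. Then $n+1$ particles can move up, and $n(n+1)/2\le\mathcal W$. So $\mathcal W(s)-s$ is a martingale, with variance

$$
\int_0^s\mathbb E(2n+1)\,ds'\le\int_0^s\big(2\sqrt{2s'}+1\big)\,ds'\le s+2s^{3/2}.
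$$

This completes the proof. ∎

## Appendix

**Proof of Lemma 1.** By Weyl's integration formula, Lebesgue measure on symmetric matrices is a measure in $H^\circ$ times $\mathcal J\,d^2\mathbf h$, where

$$
\mathcal J=\prod_{j\neq k,k+1}\Big(1-\frac{|\mathbf h|^2}{4(\lambda_j-\bar\lambda)^2}\Big)_+ .\tag{A.1}
$$

Merging two close eigenvalues into one of double charge is also the starting point of [FTW].

(i) The GOE weight contributes the radial factor $e^{-|\mathbf h|^2/8\ell^2}$. The resulting weight of $H^\circ$ decreases pointwise in $g=|\mathbf h|$, and its total mass is proportional to $q_N(g)$. So $q_N$ is decreasing, and the conditional laws at $g$ and at $0$ are within $1-q_N(g)/q_N(0)$ in total variation.

Divide the density of the ordered eigenvalues by $g_k$. The result is log-concave, so $q_N$ is log-concave by Prékopa's theorem [P]. Thus for fixed $\eta>0$ and $g\le\eta$,

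$$
q_N(\eta)\le q_N(g)\le q_N(0)\le q_N(\eta)^2/q_N(2\eta).
$$

By (F2) and monotonicity, $\eta\,q_N(\eta)$ converges to the Gaudin density at $\eta$. Letting $\eta\to0$ proves (i).

(ii) Leave the three eigenvalues $\lambda_k,\lambda_{k+1},\lambda_{k+2}$ unordered among themselves, and divide the density by their Vandermonde factor. Integrate out everything except their positions relative to their mean. This gives a log-concave function $q$ on a plane. It is invariant under permutations of the three points, and hence maximal at $0$.

Let $\varrho$ be the largest distance from $0$ in the convex set $\{q\ge q(0)/e\}$. By symmetry this set contains the disc of radius $\varrho/2$, so normalization gives $q(0)\varrho^5\le C$. Log-concavity gives $q(x)\le q(0)e^{1-|x|/\varrho}$. Therefore $\mathbb Eg_k\le Cq(0)\varrho^6\le C\varrho$. By (F2), $\varrho$ is bounded below, so $q(0)\le C$.

(iii) Let $\beta^{-2}$ be the bracket in the statement. Given $H^\circ$, the density of $\mathbf h$ is proportional to

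$$
\mathcal J\,e^{-|\mathbf h|^2/8\sigma^2}\,e^{\mathbf h\cdot\mathbf u}
$$

for some vector $\mathbf u$. For $|\mathbf h|\le\beta$, the first two factors lie between positive absolute constants. The circular means of the third increase with the radius. The disc of radius $\eta\le\beta$ thus has at most $C\eta^2/\beta^2$ times the mass of the disc of radius $\beta$. ∎

**Proof of Lemma 2.** We first work at fixed times. Property (R1) follows from (F1).

Given $H$, the matrix $DVD$ has independent Gaussian entries in the eigenbasis. The sum of the variances in each row is at most $2\operatorname{tr}D^2\prec1$. For such a matrix, with row sums at most $\Lambda$, one has $\mathbb P(\|\cdot\|\ge x)\le2Ne^{-x^2/2\Lambda}$ [T]. This bounds $\|V\|_*$. The matrix $H''=\varphi''/\rho$ is a fixed multiple of a normalized GOE matrix, so (R2) follows.

For (R3), we may assume $|X-X'|\ge1$. Condition on $H(X)$ and let $\psi$ be one of its eigenvectors. Let $\mu_j$ be the eigenvalues of $H(X')$ compressed to $\psi^\perp$, and let $w_j$ be the components of $H(X')\psi$ along the corresponding eigenvectors. By (2.3), given this compression, the $w_j$ are independent Gaussians of variance $\sigma^2$. The eigenvector equation gives

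$$
|\psi_l(X')\cdot\psi|^{-2}=1+\sum_j\frac{w_j^2}{(\mu_j-\lambda_l(X'))^2}.
$$

Let $l$ be a bulk label. With overwhelming probability, some $j$ with $|j-l|\le N^\xi$ has $|w_j|\ge\sigma$. By interlacing and (F1), $|\mu_j-\lambda_l(X')|\prec1$ for this $j$. Hence $|\psi_l(X')\cdot\psi|^2\prec\sigma^{-2}$. The labels outside the bulk contribute $O(1/N)$ to $\|D(X')\psi\|^2$, and $\sigma^2\le CN$. Summing over $l$ gives (R3).

To make these bounds uniform in time, take a union bound over a sufficiently fine polynomial grid. The derivatives of $H$ are polynomially bounded with overwhelming probability. A central eigenvector at any time lies, up to a negligible error, in the span of $O_\prec(1)$ eigenvectors at the nearest grid point. This extends (R1)–(R3) to all times.

By (R1) and (R2), $|\lambda_k'|\prec1$ for labels near $m$. A failure of (R4) thus forces $\lambda_{k+2}-\lambda_k\prec d$ at a point of a grid of spacing $d$. By Lemma 1(ii), this has probability $O_\prec(Td^4)=O_\prec(\delta^{1/5})$. ∎

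**Proof of Lemma 3.** With $\eta=\|Z\|_*$ we have

$$
H-\eta D^{-2}\le H+Z\le H+\eta D^{-2}.
$$

Both bounds are nondecreasing functions of $H$, so (i) follows from the min-max principle.

For (ii), surround the chosen levels by a contour of length $O(\gamma)$, at distance at least $\gamma/2$ from the spectrum. On it, $\|D^{-1}(H-z)^{-1}D^{-1}\|\prec1/\gamma$. The resolvent expansion therefore converges for complex $Z$ with $\|Z\|_*\le N^{-C\xi}\gamma$. It shows that the spectral projection $P(Z)$ is analytic, with

$$
\|D^{-1}P(Z)D^{-1}\|\prec1,\qquad\|(H+Z-\lambda)P(Z)\|\prec\gamma,
$$

where $\lambda$ is one of the chosen levels.

Let $e$ be the matrix whose columns are the unperturbed eigenvectors, and set

$$
e(Z)=P(Z)e\,\big(e^TP(Z)e\big)^{-1/2}.
$$

The bounds on the derivatives follow from Cauchy's estimates. At $Z=0$ the derivative of $e(Z)$ is orthogonal to the spectral subspace, which gives the last assertion. ∎
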